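\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\F}{\mathcal F}
\newcommand{\Sp}{\mathbb S_s}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DGR}{\Delta_{\mathrm{GR}}}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Convergence Proof for the Monotone Single Index\\
Multi-variate Autoregressive Model, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Raskutti estimate the influence network of a time series by alternating
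isotonic regression with hard-thresholded gradient steps. Their main theorem
asserts geometric convergence to an error of order $T^{-1/3}\sqrt{s\log(TM)}$
under martingale noise. We show that the theorem is false as printed, and give
a short, self-contained proof of two corrected versions. The first keeps the
algorithm and the explicit error bound, and adds a condition that holds, for
example, when the noise has bounded conditional densities. The second adds no
assumption on the data and rounds the linear predictor before each isotonic
fit, at a cost of $O(1/T)$ in squared error. The main simplification is that
the cube-root rate follows from a single integration over level sets.
\end{abstract}

\section{Introduction}

Crimes by district, posts by news outlet and spikes by neuron all form time
series in which a few nodes drive the next value of another. The monotone
single index multi-variate autoregressive model (SIMAM) describes each node
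through an unknown monotone function of a sparse linear combination of the
previous observation. The coefficients form the influence network. Gao and
Raskutti \cite{GR} estimate them by alternating projected gradient descent, and
their Theorem~1 gives an explicit error bound with no mixing assumption.

Our purpose is to simplify the proof of that theorem. We cannot prove it
exactly as printed, because it is false. The argument in \cite{GR} takes a
martingale tail bound for a fixed set of times and applies it to blocks of
observations sorted by their linear predictors. In an autoregression this order
depends on the noise. We construct a process that satisfies all the assumptions
and on which the algorithm never approaches the truth. Either the assumptions
or the algorithm must therefore change, and one short proof covers both
choices.

\subsection{Related works}

Alternating between isotonic regression and a gradient-like step goes back to
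the Isotron \cite{KS,KKKS}. We use the three-term splitting of the residual and
the inverse-link inequality from that work. Dai, Song, Barber and Raskutti
\cite{DSBR} introduced the sparse algorithm studied here and analysed it for
independent observations, a setting that our counterexample does not affect.
Theirs is the closest earlier proof besides \cite{GR}, and we keep its plan of
a one-step inequality followed by induction. Our thresholding lemma is the
inequality of Liu and Barber \cite{LB}, reproved with the normalization step
included.

Yang and Barber \cite{YB} control isotonic regression by normalized sums of the
noise over intervals, and derive a cube-root bound from a contraction theorem.
We use the same sums with a direct argument. Reducing monotone functions to
their level sets is a familiar device; see, for example, \cite{Han}.

Adaptive bisection is the classical obstruction to learning thresholds from
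dependent data \cite{Lit,RST}, and it drives our counterexample. Our added
condition is in the spirit of the entropy conditions for martingales in
\cite{vdG}. Bounded conditional densities play a similar role in smoothed
online learning \cite{BRS}.

\subsection{Contributions}
\begin{itemize}
\item We prove the error bound of \cite{GR}, with its constants, under an added
bracketing condition (Theorem~\ref{thm:main}). The same proof applies to a
rounded algorithm without that condition (Theorem~\ref{thm:round}). Neither
theorem relies on a result from the works above.
\item We replace the longest part of the earlier argument. It cuts two isotonic
fits into short segments, compares them through contraction in seminorms
\cite{YB}, optimizes the number of segments, and counts linearly induced
orderings \cite{Cov}. We need only one integral (Lemma~\ref{lem:level}) and a
union bound over fixed sets (Lemma~\ref{lem:sets}).
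\item We show that a correction is necessary (Theorem~\ref{thm:false}). In our
example the assumptions of \cite{GR} hold on every sample path, the algorithm
uses its own initialization, and the error stays large at every iteration.
\end{itemize}

\section{Preliminaries}

\subsection{Notations}

We observe $X_0,\dots,X_T\in\R^M$, with $T\ge2$, adapted to a filtration
$(\F_t)$. We fix a node $j$ and omit it from the notation. For
$t\in[T]=\{1,\dots,T\}$, let $Y_t=X_{t,j}$, and let row $t$ of
$\X\in\R^{T\times M}$ be $X_{t-1}^\top$. The Euclidean norm is $\|\cdot\|$. On
$\R^T$ we also use $\ip ab_T=\ip ab/T$ and its norm $\|\cdot\|_T$. Scalar
functions act on vectors entrywise.

Let $\Sp$ be the set of unit vectors in $\R^M$ with at most $s$ nonzero
entries. The map $\Phi_s$ keeps $s$ entries of largest magnitude and sets the
others to zero. For a unit vector $u$, put $P_u=I-uu^\top$.

\subsection{Isotonic Regression}

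For $v\in\R^T$, let $\iso_v$ be the Euclidean projection onto the closed convex
cone $\{g(v):g\text{ non-decreasing}\}$. Thus $b=\iso_v(y)$ satisfies
$\ip{y-b}{w-b}\le0$ for every $w$ in the cone. This has three consequences:
\begin{gather}
\ip{y-b}{v}\le0,\label{eq:iso1}\\
\text{on each of its level sets, $b$ equals the average of $y$,}\label{eq:iso2}\\
\|b-b'\|^2\le\ip{y-y'}{b-b'}\quad\text{for }b'=\iso_v(y').\label{eq:iso3}
\end{gather}
For the first take $w=b+v$. For the second move $b$ slightly up or down on one
level set. For the third add the inequalities for $y$ and $y'$.

\section{Model and Algorithm}

In the monotone SIMAM the coordinates of $X_t$ are independent given
$\F_{t-1}$, and each node satisfies
\[
Y=\mu+Z,\qquad \mu=f^*(\X u^*),\qquad \E[Z_t\mid\F_{t-1}]=0,
\]
where $u^*$ is a unit vector with $s^*$ nonzero entries. Choose $s$ with
$s^*<s\le M$, and let $L$ and $\beta$ be the constants of
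Section~\ref{sec:ass}. The algorithm of \cite{GR} takes $u^{(0)}$ to be the
normalization of $\Phi_s(\X^\top(Y-\bar Y\one))$, where $\bar Y$ is the average
of $Y$. It passes from $u=u^{(k)}$ to $u^+=u^{(k+1)}$ by
\begin{equation}\label{eq:alg}
v=\X u,\qquad
\tilde u=u+\frac1{L\beta T}P_u\X^\top\bigl(Y-\iso_v(Y)\bigr),\qquad
u^+=\frac{\Phi_s(\tilde u)}{\|\Phi_s(\tilde u)\|}.
\end{equation}
The step is well defined, since $u\in\Sp$ gives
\begin{equation}\label{eq:one}
\|\Phi_s(\tilde u)\|\ge\ip{\tilde u}{u}=1.
\end{equation}

The \emph{rounded algorithm} differs only in the choice of $v$. Round each
entry of $u$ towards zero to a multiple of $1/(T\sqrt s)$, call the result
$\bar u$, and use
\begin{equation}\label{eq:round}
v_t=\frac{\sqrt\beta}{T}
\Bigl\lfloor\frac{T}{\sqrt\beta}X_{t-1}^\top\bar u\Bigr\rfloor .
\end{equation}

\section{Main results}

\subsection{Assumptions}\label{sec:ass}

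The assumptions of \cite{GR} are the following, with deterministic constants.
\begin{itemize}
\item[(A1)] \emph{Link.} The function $f^*$ is non-decreasing and $L$-Lipschitz.
\item[(A2)] \emph{Identifiability.} There are $\alpha>0$ and $\epsilon\ge0$
such that $\|g(\X u)-\mu\|_T^2\ge\alpha\|u-u^*\|^2-\epsilon^2$ for all
$u\in\Sp$ and all non-decreasing $g$.
\item[(A3)] \emph{Noise.}
$\E[e^{\lambda Z_t}\mid\F_{t-1}]\le e^{\lambda^2\sigma^2/2}$ for all
$\lambda\in\R$ and $t\in[T]$.
\item[(A4)] \emph{Boundedness.} The rows of $\X$ lie in
$\mathcal C=[-M_x,M_x]^M$, and $\|\X w\|_T^2\le\beta\|w\|^2$ for all
$(2s+s^*)$-sparse $w$.
\end{itemize}
If (A2) and (A4) hold only on an event, our proofs give the same conclusions on
that event, outside the same exceptional probability.

To state the added condition, call a nonempty set
$\{x\in\mathcal C:l\le x^\top u\le r\}$ with $u\in\Sp$ a \emph{slab}. A
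\emph{bracket} is a deterministic pair $(A,E)$ of Borel subsets of $\R^M$ such
that $\PP(X_t\in E\mid\F_{t-1})\le1/T$ for $1\le t<T$. It \emph{covers} a set
$S$ if $A\subseteq S\subseteq A\cup E$.
\begin{itemize}
\item[(B)] There are $N$ brackets such that every slab is covered by one of them.
\end{itemize}

\subsection{Convergence Guarantee}

Fix $\gamma,\delta\in(0,1)$, and put $\rho=\sqrt{s^*/s}$ and
$\kappa=\alpha/(L^2\beta)$. For a noise level $\Delta$, the sparsity condition
of \cite{GR}, written without squaring, is
\begin{equation}\label{eq:sparse}
\rho<(1-\delta)\kappa-\frac{\epsilon^2}{2L^2\beta}
-\frac{\Delta^2}{2\delta\alpha\beta}.
\end{equation}
Their further requirement $\rho<1-\delta\kappa$ follows from it; see
Section~\ref{sec:proof}. Their contraction factor and radius are
\[
\theta=\frac{1-\kappa}{1-\delta\kappa-\rho},\qquad
R^2=\frac{\epsilon^2/(L^2\beta)+\Delta^2/(\delta\alpha\beta)}
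{(1-\delta)\kappa-\rho}.
\]
We write $\Delta_N$ for our noise level and $\DGR$ for theirs:
\[
\Delta_N=\Delta_{\rm lin}+\sqrt\beta\Bigl(\frac{18H\sigma^2\ell}{T}\Bigr)^{1/3},
\qquad
\DGR=\Delta_{\rm lin}+2\sigma\sqrt{\frac{\beta\Lambda}{T}}
+4\sqrt\beta\Bigl(\frac{H'\sigma^2\Lambda}{T}\Bigr)^{1/3},
\]
where $\Delta_{\rm lin}=\sigma M_x\sqrt{2(2s+s^*)\log(2M/\gamma)/T}$ and
\begin{align*}
\ell&=\log(4TN/\gamma),&
H&=2LM_x\sqrt{s^*}+2\sigma\sqrt{2\log(2T/\gamma)},\\
\Lambda&=\log\bigl(T^{2s}(T+1)M^s/\gamma\bigr),&
H'&=2LM_x\sqrt{s^*}+2\sigma\sqrt{2\log(2T^{2s}M^s/\gamma)}.
\end{align*}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and (B), and let $\Delta\ge\Delta_N$ satisfy
\eqref{eq:sparse}. Then $\theta<1$, and with probability at least $1-3\gamma$
the iterates of \eqref{eq:alg} obey
\begin{equation}\label{eq:main}
\|u^{(K)}-u^*\|^2\le2\theta^K+R^2
\end{equation}
for all $K\ge0$ and all $u^{(0)}\in\Sp$ with $\ip{u^{(0)}}{u^*}\ge0$. If
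$N\le(T^2M)^{3s}$, then $\Delta_N\le\DGR$, so the bound holds with
$\Delta=\DGR$.
\end{theorem}

\begin{theorem}\label{thm:round}
Assume only (A1)--(A4). Take $\Delta=\DGR$, and replace $\epsilon^2$ by
$\epsilon^2+8L^2\beta/T$ in \eqref{eq:sparse} and in $R^2$. If
\eqref{eq:sparse} holds, then the rounded algorithm satisfies the conclusion of
Theorem~\ref{thm:main}.
\end{theorem}

With $\Delta=\DGR$, inequality \eqref{eq:main} is exactly the bound of
\cite{GR}. When $\delta$, the model constants and the denominator of $R^2$ are
held fixed, it gives $R^2=O(\epsilon^2+T^{-2/3}s\log(TM/\gamma))$.

\begin{remark}
The statement in \cite{GR} displays the probability $1-4\gamma^{2s}$, while the
corollary that defines $\DGR$ there, and on which the proof rests, has
$1-3\gamma$. We follow the corollary. Replacing $\gamma$ by $\gamma^{2s}$
throughout, including in $\Delta_N$, gives the displayed probability. It also
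preserves the above order of $R^2$, provided $\Delta_{\rm lin}$ is replaced by
$\sigma\sqrt{8\beta\log(2(5M)^{3s}/\gamma^{2s})/T}$. This is allowed because
$\Delta_{\rm lin}$ serves only to bound $\ip{Z}{\X w}_T$ over
$(2s+s^*)$-sparse unit vectors. That supremum is at most twice the maximum over
a union of $1/2$-nets, one for each support, with at most $(5M)^{3s}$ points in
all. Inequality \eqref{eq:mart} below applies to each point with $V=T\beta$.
\end{remark}

Condition (B) holds for the usual continuous and discrete models, with no
mixing assumption.

\begin{proposition}\label{prop:B}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that each coordinate of $X_t$ has a density bounded by $D$
given $\F_{t-1}$, and put $D'=\max(1,DM_x)$. Then (B) holds with
$N\le M^s(24sTD')^{s+2}$. This is at most $(T^2M)^{3s}$ when $24D'\le T^2$.
\item[(b)] Suppose that all coordinates take values in a fixed set of $k$
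numbers. Then (B) holds with $N\le M^s(k+1)^{2s(s+1)}$. This is at most
$(T^2M)^{3s}$ when $(k+1)^{s+1}\le T^3M$.
\end{enumerate}
\end{proposition}

Part (a) includes the Gaussian and uniform noise simulated in \cite{GR}. With
neither (B) nor rounding, the guarantee fails.

\begin{theorem}\label{thm:false}
There is a sequence of monotone SIMAM processes, with $T\to\infty$, in which
every node satisfies (A1)--(A4) almost surely and node $1$ has the following
properties.
\begin{enumerate}
\item[(a)] For $\gamma=1/T$, $\delta=1/2$ and $\Delta=\DGR$, condition
\eqref{eq:sparse} holds, $\epsilon^2=o(T^{-2/3})$, and $R\to0$.
\item[(b)] With probability tending to one, the initialization of \cite{GR}
satisfies $\ip{u^{(0)}}{u^*}>0$, and the iterates of \eqref{eq:alg} satisfy
$\|u^{(K)}-u^*\|^2\ge1/5$ for every $K\ge0$.
\end{enumerate}
\end{theorem}

\section{Proof Overview}\label{sec:proof}

We state four lemmas and deduce Theorem~\ref{thm:main}. All remaining proofs
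are in the appendix.

First we record the range of the constants. Condition \eqref{eq:sparse} says
exactly that $\rho<(1-\delta)\kappa$ and $R^2<2$, and it forces
$\epsilon^2<2\alpha$. Taking $u=-u^*$ and $g\equiv f^*(0)$ in (A2) gives
\begin{equation}\label{eq:const}
4\alpha-\epsilon^2\le\|\mu-f^*(0)\one\|_T^2\le L^2\beta .
\end{equation}
Hence $\kappa<1/2$ and $1-\delta\kappa-\rho>1-\kappa>0$, so that $0<\theta<1$.

\subsection{Iterative Guarantee}

One inequality handles thresholding and normalization together.

\begin{lemma}\label{lem:thr}
If $\|\Phi_s(z)\|\ge1$ and $u^+=\Phi_s(z)/\|\Phi_s(z)\|$, then
$(1-\rho)\|u^+-u^*\|^2\le2\ip z{u^+-u^*}$.
\end{lemma}

Substituting $z=\tilde u$ leads to the contraction.

\begin{lemma}\label{lem:step}
Assume (A1), (A2), (A4) and \eqref{eq:sparse}. Let $u\in\Sp$ satisfy
$\ip u{u^*}\ge0$, and define $v$ and $u^+$ by \eqref{eq:alg}. Suppose that
\begin{equation}\label{eq:rem}
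\ip{Z-\iso_v(Y)+\iso_v(\mu)}{\X w}_T\le\Delta\|w\|
\quad\text{for all $(2s+s^*)$-sparse }w.
\end{equation}
Then $\|u^+-u^*\|^2\le\theta\|u-u^*\|^2+(1-\theta)R^2$.
\end{lemma}

\subsection{Bounding the remainder term}

The exponent $1/3$ comes from the next lemma, which is deterministic.

\begin{lemma}\label{lem:level}
Let $v\in\R^T$. Suppose that the entries of $\mu$ and $Y=\mu+Z$ lie in an
interval of length $H$, and that $|\sum_{t\in I}Z_t|\le\lambda\sqrt{|I|}$ for
every set of the form $I=\{t:l\le v_t\le r\}$. Then
\[
\|\iso_v(Y)-\iso_v(\mu)\|_T\le(\lambda^2H/T)^{1/3}.
\]
\end{lemma}

Our probabilistic tool is the usual martingale bound. For
$\F_{t-1}$-measurable weights $w_t$, (A3) shows that
$\exp(\lambda\sum w_tZ_t-\lambda^2\sigma^2\sum w_t^2/2)$ has mean at most one.
For $V,x>0$, Markov's inequality with $\lambda=\pm\sqrt{2x/V}/\sigma$ gives
\begin{equation}\label{eq:mart}
\PP\Bigl(\bigl|\textstyle\sum_tw_tZ_t\bigr|>\sigma\sqrt{2Vx},\
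\sum_tw_t^2\le V\Bigr)\le2e^{-x}.
\end{equation}
The rank of $X_{t-1}^\top u$ in the sample is not $\F_{t-1}$-measurable, but
membership of $X_{t-1}$ in a fixed set is. We therefore work with sets. Write
$n(S)=|\{t\in[T]:X_{t-1}\in S\}|$.

\begin{lemma}\label{lem:sets}
Assume (A3) and fix $N$ brackets. With probability at least $1-\gamma$, every
set $S$ covered by one of them satisfies
$\bigl|\sum_{t:X_{t-1}\in S}Z_t\bigr|\le\sigma\sqrt{18\,\ell\,n(S)}$.
\end{lemma}

\subsection{Mathematical Induction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:mart} and a union bound, each of the inequalities
\[
\|Z\|_\infty\le\sigma\sqrt{2\log(2T/\gamma)},\qquad
\|\X^\top Z\|_\infty\le\sigma M_x\sqrt{2T\log(2M/\gamma)}
\]
fails with probability at most $\gamma$. Work on the event, of probability at
least $1-3\gamma$, where both hold together with the conclusion of
Lemma~\ref{lem:sets}.

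Since $|X_{t-1}^\top u^*|\le M_x\sqrt{s^*}$, all entries of $\mu$ and $Y$ are
within $H/2$ of $f^*(0)$. By (B), Lemma~\ref{lem:level} applies with
$\lambda^2=18\sigma^2\ell$ to $v=\X u$ for every $u\in\Sp$. The left side of
\eqref{eq:rem} is therefore at most
\[
T^{-1}\|\X^\top Z\|_\infty\|w\|_1+(\lambda^2H/T)^{1/3}\|\X w\|_T
\le\Delta_N\|w\|.
\]
Put $D_k=\|u^{(k)}-u^*\|^2$, so that $D_k\le2$ is equivalent to
$\ip{u^{(k)}}{u^*}\ge0$. If $D_k\le2$, then Lemma~\ref{lem:step} gives
$D_{k+1}\le\theta D_k+(1-\theta)R^2\le2$. As $D_0\le2$, this recursion holds
for every $k$, and \eqref{eq:main} follows.

Finally, if $N\le(T^2M)^{3s}$, then $\ell\le3\Lambda$ because $4T\le(T+1)^3$.
Since $H\le H'$ and $54\le4^3$, we get $\Delta_N\le\DGR$.
\end{proof}

\section{Conclusion}

Once the noise is small on every sparse slab, an integration over level sets
gives the cube-root rate, and a one-step inequality gives geometric
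convergence. The martingale property alone does not control all slabs, and the
algorithm can then fail. Bounded conditional densities, a finite alphabet or a
rounded predictor each supply the missing control without a mixing assumption.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:thr}}

Since $\rho<1$, it suffices by scaling to treat the case $\Phi_s(z)=u^+$. Then
\[
2\ip z{u^+-u^*}=\|u^+-u^*\|^2-2\ip{z-u^+}{u^*}.
\]
Let $\tau$ be the smallest magnitude among the $s$ kept entries of $z$. Suppose
that $m\le s^*$ nonzero entries of $u^*$ lie outside the kept set, and let $y$
be their Euclidean norm. Then $u^*$ vanishes at $m'=s-s^*+m$ kept positions,
and $m/m'\le s^*/s$. Hence
\[
2\ip{z-u^+}{u^*}\le2\tau\sqrt m\,y\le2\rho\,\tau\sqrt{m'}\,y
\le\rho(m'\tau^2+y^2)\le\rho\|u^+-u^*\|^2.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:step}}

Put $b=\iso_v(\mu)$, $e=\mu-b$ and $x=\X u^*$. By \eqref{eq:iso2}, $e$ sums to
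zero on each level set $B$ of $b$. By the intermediate value theorem, the value
of $b$ on $B$ is $f^*(x_B)$ for some real $x_B$. Thus (A1) gives
\begin{equation}\label{eq:link}
\ip e{\X u^*}=\sum_B\sum_{t\in B}\bigl(f^*(x_t)-f^*(x_B)\bigr)(x_t-x_B)
\ge\|e\|^2/L.
\end{equation}
Write $d=\|u-u^*\|$, $d_+=\|u^+-u^*\|$ and $c=\ip u{u^*}\in[0,1]$. The vector
\[
w=P_u(u^+-u^*)=P_u(u^+-u)-u^*+cu
\]
is $(2s+s^*)$-sparse and has norm at most $d_+$. The residual $Y-\iso_v(Y)$ is
the sum of $e$ and $Z-\iso_v(Y)+\iso_v(\mu)$. So Lemma~\ref{lem:thr},
\eqref{eq:one} and \eqref{eq:rem} give
\[
(1-\rho)d_+^2\le2\ip{\tilde u}{u^+-u^*}
\le d^2-\|u^+-u\|^2+\frac2{L\beta}\bigl(\ip e{\X w}_T+\Delta d_+\bigr).
\]
By (A4) and \eqref{eq:link},
\[
\ip e{\X w}_T\le\sqrt\beta\,\|e\|_T\|u^+-u\|-\|e\|_T^2/L+c\ip e{\X u}_T .
\]
Insert this, and use
\[
\frac{2\|e\|_T\|u^+-u\|}{L\sqrt\beta}\le\|u^+-u\|^2+\frac{\|e\|_T^2}{L^2\beta},
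\qquad
\frac{2\Delta d_+}{L\beta}\le\delta\kappa d_+^2+\frac{\Delta^2}{\delta\alpha\beta},
\]
to obtain
\begin{equation}\label{eq:anyv}
(1-\rho-\delta\kappa)d_+^2\le d^2-\frac{\|e\|_T^2}{L^2\beta}
+\frac{2c}{L\beta}\ip e{\X u}_T+\frac{\Delta^2}{\delta\alpha\beta}.
\end{equation}
Up to this point $v$ could have been any vector. For $v=\X u$, we have
$\ip e{\X u}_T\le0$ by \eqref{eq:iso1}, and
$\|e\|_T^2\ge\alpha d^2-\epsilon^2$ by (A2). Dividing by $1-\rho-\delta\kappa$
gives the claim.\qed

\subsection{Proof of Lemma~\ref{lem:level}}

Let $J$ be the interval, $a=\iso_v(Y)$ and $b=\iso_v(\mu)$. By \eqref{eq:iso2},
the entries of $a$ and $b$ lie in $J$. For each $y$, the sets $\{t:a_t>y\}$ and
$\{t:b_t>y\}$ are upper sets for the order of $v$. They are therefore nested,
and their symmetric difference $I_y$ has the form $\{t:l\le v_t\le r\}$.
Consequently
\[
a-b=\int_J\pm\one_{I_y}\,dy,\qquad
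\int_J|I_y|\,dy=\|a-b\|_1\le T\|a-b\|_T,
\]
where the sign depends only on $y$. By \eqref{eq:iso3} and the Cauchy--Schwarz
inequality,
\[
T\|a-b\|_T^2\le\ip Z{a-b}\le\lambda\int_J\sqrt{|I_y|}\,dy
\le\lambda\sqrt{HT\|a-b\|_T}.
\]
Squaring gives $\|a-b\|_T^3\le\lambda^2H/T$.\qed

\subsection{Proof of Lemma~\ref{lem:sets}}

Fix a bracket $(A,E)$. Apply \eqref{eq:mart} with $w_t=\one_A(X_{t-1})$ and
each $V\in[T]$. Except with probability $2Te^{-\ell}$,
\[
\Bigl|\sum_t\one_A(X_{t-1})Z_t\Bigr|\le\sigma\sqrt{2\ell\,n(A)}.
\]
Next let $W=\sum_t\one_E(X_{t-1})Z_t^2$. Averaging (A3) over a centered normal
$\lambda$ of variance $1/(2\sigma^2)$ gives
$\E[e^{Z_t^2/(4\sigma^2)}\mid\F_{t-1}]\le\sqrt2$. Successive conditioning yields
\[
\E\bigl[e^{W/(4\sigma^2)}2^{-n(E)/2}\bigr]\le1,\qquad
\E\,2^{n(E)/2}\le\sqrt2\,(1+1/T)^{T-1}<4.
\]
By Cauchy--Schwarz, $\E e^{W/(8\sigma^2)}\le2$. Hence $W\le8\sigma^2\ell$
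except with probability $2e^{-\ell}$. Over all brackets, the exceptional
probabilities sum to at most $4TNe^{-\ell}=\gamma$. Outside these events, if
$(A,E)$ covers $S$, then
\[
\Bigl|\sum_{t:X_{t-1}\in S}Z_t\Bigr|
\le\sigma\sqrt{2\ell\,n(A)}+\sqrt{W\,n(S\setminus A)}
\le3\sigma\sqrt{2\ell\,n(S)}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:round}}

The proof of Theorem~\ref{thm:main} uses the choice of $v$ in two places. Let
$v$ now be given by \eqref{eq:round}.

\emph{The sets in Lemma~\ref{lem:level}.} By (A4),
$|X_{t-1}^\top\bar u|\le\sqrt{T\beta}$. Each nonempty set $\{t:l\le v_t\le r\}$
therefore equals $\{t:X_{t-1}\in A\}$ for some
\[
A=\bigl\{x:i\le\lfloor Tx^\top\bar u/\sqrt\beta\rfloor\le i'\bigr\},\qquad
i,i'\in\mathbb Z\cap[-T^{3/2}-1,\,T^{3/2}].
\]
As $\bar u$, $i$ and $i'$ vary, these sets form a deterministic list. Since
$T\ge2$ and $2\le s\le M$, its length is at most
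\[
M^s(3T\sqrt s)^s\cdot16T^3\le M^s(T^3M)^{2s}=(T^2M)^{3s}.
\]
Use the brackets $(A,\emptyset)$ in Lemma~\ref{lem:sets}. As before,
\eqref{eq:rem} holds for all $u\in\Sp$ with $\Delta=\DGR$, with probability at
least $1-3\gamma$.

\emph{The step after \eqref{eq:anyv}.} We have $\|\bar u-u\|\le1/T$, and so
$\|\X u-v\|_T\le2\sqrt\beta/T$. Constants belong to the isotonic cone, so
\eqref{eq:const} gives $\|e\|_T\le L\sqrt\beta$. By \eqref{eq:iso1},
\[
\ip e{\X u}_T\le\ip e{\X u-v}_T\le2L\beta/T.
\]
Also, $\hat u=\bar u/\|\bar u\|\in\Sp$ is within $2/T$ of $u$, and
$\iso_v(\mu)$ is a non-decreasing function of $\X\hat u$. So (A2) gives
\[
\|e\|_T^2\ge\alpha\bigl(2-2\ip{\hat u}{u^*}\bigr)-\epsilon^2
\ge\alpha(d^2-4/T)-\epsilon^2 .
\]
Our bound on the right side of \eqref{eq:anyv} thus grows by at most
$4(1+\kappa)/T\le8/T$. This is the stated change in $\epsilon^2$, and the
induction is unchanged.\qed

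\subsection{Proof of Proposition~\ref{prop:B}}

(a) Put $B=M_x\sqrt s$ and $h=1/(8sTD')$. Any slab $S$ can be written with
$-B\le l\le r\le B$. For each support of size $s$, fix an $h$-net of its unit
sphere with at most $(3/h)^s$ points, as given by the usual volume comparison.
Let $u'$ be a point within $h$ of $u$ in the net of a support containing that
of $u$. Round $l$ and $r$ towards zero to multiples $l'$ and $r'$ of $hB$. Set
\[
E=\{x:|x^\top u'-l'|\le2hB\text{ or }|x^\top u'-r'|\le2hB\},\qquad
A=\{x\in\mathcal C:l'\le x^\top u'\le r'\}\setminus E.
\]
Since $|x^\top(u-u')|\le hB$ on $\mathcal C$, we have
$A\subseteq S\subseteq A\cup E$. Some entry of $u'$ has magnitude at least
$1/\sqrt s$. By conditional independence, $X_t^\top u'$ then has conditional
density at most $D\sqrt s$. Hence
$\PP(X_t\in E\mid\F_{t-1})\le8hBD\sqrt s\le1/T$. There are at most
$M^s(3/h)^{s+2}$ such pairs. The last assertion follows from $s+2\le2s$ and
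$s\le M$.

(b) Let $\mathcal A$ be the set of values. Cover $S$ by
$A=S\cap\mathcal A^M$ and $E=\R^M\setminus\mathcal A^M$. Half-spaces in $\R^s$
have VC dimension $s+1$, so by Sauer's lemma \cite{Sau} they cut at most
$(m+1)^{s+1}$ subsets from $m$ points. The set $A$ is determined by a support
and the traces of two half-spaces on $\mathcal A^s$. Thus
$N\le M^s(k^s+1)^{2(s+1)}\le M^s(k+1)^{2s(s+1)}$.\qed

\subsection{Proof of Theorem~\ref{thm:false}}

The process has three stages. Two short stages secure identifiability and
determine the initialization. In the long third stage, bisection sorts the
noise by the predictor. The isotonic fit then absorbs part of the noise, and
its residual pushes the iterate away from $u^*$.

\paragraph{Construction.}
Let the integer $p$ tend to infinity. All statements below are for large $p$.
Put
\[
q=\lceil\log^2p\rceil,\quad s=q^3,\quad M=3s,\quad n=pq^4,\quad h=q^{-3/2},
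\quad Q=nh^2=pq.
\]
Let $\psi_r(x)=\sgn(x)(|x|-r)_+$, and let $e_1,\dots,e_M$ be the coordinate
vectors. Node $1$ has link $\psi_1$ and direction $u^*=-e_1$. Node $2$ has link
$10\psi_4$ and direction $e_1$. Every other node has link $0$ and direction
$e_1$. Start from $X_0=0$.

To \emph{kick} a node with amplitude $a$ means to give it noise $\pm a$ for one
step, with a fresh fair sign, and to give the other nodes no noise. To
\emph{rest} means to give no node any noise.
\begin{enumerate}
\item Repeat $p$ times the following \emph{pulse}: kick node $1$ with amplitude
$5$, then rest five times. Up to a common sign, the first two coordinates run
through
\[
(5,0),\ (-4,10),\ (3,0),\ (-2,0),\ (1,0),\ (0,0).
\]
\item For each $i\ge2$ and $k\in[p]$, kick node $i$ with amplitude
$\omega_k=3\sqrt{p/\max(k,p^{1/4})}$. The resulting state is $\pm\omega_ke_i$.
At the end, rest once.
\item For $i=1,\dots,n$, kick node $1$ with amplitude $w_i$, kick it with
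amplitude $h$, and rest. Denote the two signs by $-\xi_i$ and $\zeta_i$. The
amplitudes are
\[
w_1=2h,\qquad w_{i+1}=w_i-2^{-i}h\,\xi_i\zeta_i .
\]
\end{enumerate}
Thus $T=(M+5)p+1+3n\sim3n$. The amplitudes are bounded and determined by the
past, and at most one prescribed node is random at each step. So this is a
monotone SIMAM satisfying (A1) and (A3), with $s^*=L=1$ and $\sigma=5$ at node
$1$.

Call the rows of stage 3 \emph{late} and the others \emph{early}, and put
$x=\X u^*$. Since $h<w_i<3h<1$, all conditional means vanish in stage 3. A late
row of $\X$ equals $x_tu^*$, and cycle $i$ contributes the three pairs
\begin{equation}\label{eq:pairs}
(x_t,Y_t)=(0,-\xi_iw_i),\quad(\xi_iw_i,\,h\zeta_i),\quad(-h\zeta_i,\,0).
\end{equation}

\paragraph{Boundedness.}
Take $M_x=3p^{3/8}$. The early rows form a matrix whose squared operator norm
is at most $155p+\sum_k\omega_k^2=O(p\log p)=o(Q)$. By \eqref{eq:pairs}, the
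sums of $x_t^2$ and of $Y_t^2$ over late rows are each at most $10Q$. The sum
of $Y_t^2$ over early rows is $55p$. Hence, on every path,
\begin{equation}\label{eq:size}
\|\X\|_{\rm op}^2\le11Q,\qquad\|Y\|^2\le11Q,
\end{equation}
and (A4) holds with $\beta=20Q/T$.

\paragraph{Identifiability.}
Let $u$ be any unit vector, $v=\X u$ and $c=\ip u{u^*}$. Call two rows $t,t'$
\emph{inverted} if $v_t\le v_{t'}$ and $\mu_t\ge\mu_{t'}+1$. Such a pair
contributes at least $1/2$ to $\|g(v)-\mu\|^2$ for every non-decreasing $g$.
The third and fourth states of each pulse give two rows with $v_t=cx_t$. One
has $0<x_t\le3$ and $\mu_t\ge1$. The other has $-3\le x_t<0$ and $\mu_t\le-1$.

If $c\le0$, these two rows are inverted, so there are $p$ disjoint inverted
pairs. Suppose $c>0$. For each $i\ge2$, the number of $k$ with
$\omega_k|u_i|\ge3$ lies between $pu_i^2-p^{1/4}$ and $pu_i^2$. The number of
stage 2 rows with $|v_t|\ge3$ therefore lies between $p(1-c^2)-Mp^{1/4}$ and
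$p$. Assign a different pulse to each. Such a row has $\mu_t=0$, so it forms an
inverted pair with one of the two rows of its pulse. Here
$1-c^2\ge1-c=\|u-u^*\|^2/2$. In both cases,
\[
\|g(v)-\mu\|^2\ge\tfrac p8\|u-u^*\|^2-Mp^{1/4}.
\]
So node $1$ satisfies (A2) on every path, with $\alpha=p/(8T)$ and
$\epsilon^2=Mp^{1/4}/T=o(T^{-2/3})$. Any other node $j$ satisfies (A2) with an
arbitrary $\epsilon_j>0$ and $\alpha_j=\epsilon_j^2/4$. These constants do not
enter the bound for node $1$.

\paragraph{The claimed radius.}
We have $\alpha\asymp q^{-4}$, $\kappa=1/(160q)$ and
$\rho=q^{-3/2}=o(\kappa)$. With $\gamma=1/T$, the quantity $\DGR$ is at most
$p^{-1/8}$ times a fixed power of $\log p$. The same is true with
$\gamma=T^{-2s}$. Thus $\epsilon^2/\alpha\to0$ and $\DGR/\alpha\to0$. For
$\delta=1/2$,
\[
R^2=\frac{\epsilon^2/\alpha+2\DGR^2/\alpha^2}{1/2-\rho/\kappa}\longrightarrow0,
\]
and \eqref{eq:sparse} holds. This proves (a).

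\paragraph{Initialization.}
Summing over the pulses and over \eqref{eq:pairs} gives
\[
\X^\top Y=p(-40e_1+30e_2)+\Bigl(h\sum_iw_i\xi_i\zeta_i\Bigr)u^* .
\]
Martingale differences are orthogonal, so the last coefficient is
$O_P(h^2\sqrt n)=o_P(p)$. Likewise $\sum_tY_t=O_P(\sqrt Q)$. By
\eqref{eq:size}, $\|\bar Y\X^\top\one\|=O_P(Q/\sqrt T)=o_P(p)$. Thresholding
therefore keeps the first two coordinates with probability tending to one, and
$\ip{u^{(0)}}{u^*}\to4/5$ in probability.

\paragraph{The residual.}
We claim that, with probability tending to one,
\begin{equation}\label{eq:push}
\sum_{t\text{ late}}x_t\bigl(Y-\iso_{\X u}(Y)\bigr)_t\le-Q/4
\quad\text{for all unit $u$ with }c=\ip u{u^*}>0.
\end{equation}
Let $\tau=w_{n+1}>h$. The difference
$w_i-\tau=h\sum_{k=i}^n2^{-k}\xi_k\zeta_k$ has the sign of its first term,
namely $\xi_i\zeta_i$. Put $v=\X u$, $a=\iso_v(Y)$ and
\[
\phi_t=h\sgn(v_t)\,\one\{|v_t|>c\tau\}.
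\]
The vector $\phi$ lies in the isotonic cone of $v$, and $v_t=cx_t$ on late
rows. The late rows with $|x_t|>\tau$ are exactly the middle rows in
\eqref{eq:pairs} with $\xi_i\zeta_i=1$, and on them $Y_t=\phi_t$. Let $G$ be
the set of remaining late rows. On $G$ we have $\phi_t=0$ and $x_tY_t\le0$.

Let $a_0$ be the common value of $a$ on the $n$ late rows with $x_t=0$. Then
$na_0^2\le\|a\|^2\le\|Y\|^2$, so $|a_0|\le4h$. Monotonicity gives
$Y_t(a_t-a_0)\le0$ on $G$. Moreover,
\[
\Sigma:=\sum_{t\in G}Y_t=\sum_i\bigl(-\xi_iw_i+\tfrac h2(\zeta_i-\xi_i)\bigr)
=O_P(h\sqrt n),
\]
and $\Sigma$ does not depend on $u$. Using $\|Y-a\|\le\|Y-\phi\|$, we obtain
\begin{align*}
\sum_{\rm late}(a_t-\phi_t)^2
&=\sum_{\rm late}(Y_t-a_t)^2-\sum_{\rm late}(Y_t-\phi_t)^2+2\sum_{G}Y_ta_t\\
&\le\sum_{\rm early}(Y_t-\phi_t)^2+2a_0\Sigma
\le O(p+Mph^2)+8h|\Sigma|=o_P(Q),
\end{align*}
uniformly in $u$. By Cauchy--Schwarz, the sum in \eqref{eq:push} equals
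\[
\sum_{G}x_tY_t+o_P(Q)\le-h^2\,|\{i:\xi_i\zeta_i=-1\}|+o_P(Q)=-Q/2+o_P(Q).
\]
This proves the claim.

\paragraph{The iterates.}
Work on the event \eqref{eq:push}. The update is $\tilde u=u+P_uz$, where
$z=\X^\top(Y-a)/(20Q)$. Since $\|Y-a\|\le\|Y\|$, inequality \eqref{eq:size}
gives $\|z\|\le11/20$. So if $c\le0$, then $\ip{\tilde u}{u^*}\le11/20$.

Suppose instead that $0<c\le9/10$. The early rows contribute to $z$ a vector of
norm $o(1)$, uniformly in $u$, because their operator norm is $o(\sqrt Q)$. By
\eqref{eq:push}, the late rows contribute $\lambda u^*$ with $\lambda\le-1/80$.
Hence
\[
\ip{\tilde u}{u^*}=c+\lambda(1-c^2)+o(1)\le c .
\]
Since $u^*=-e_1$, inequality \eqref{eq:one} gives
$\ip{u^+}{u^*}\le\max\{0,\ip{\tilde u}{u^*}\}$. Every step therefore preserves
the inequality $\ip u{u^*}\le9/10$. With probability tending to one it holds
for $u^{(0)}$, and then
\[
\|u^{(K)}-u^*\|^2=2-2\ip{u^{(K)}}{u^*}\ge1/5\qquad\text{for every }K\ge0.
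\]
This proves (b).\qed

\end{document}
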